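# The Complexity of Robust Satisficing under Estimator Uncertainty

Claude

*Autonomous unpublished manuscript*

A satisficer who forecasts by linear regression knows neither the coefficients nor the distribution of the residuals. The robust satisficing model of Sim et al. (2021) guards against both through a hybrid uncertainty and ambiguity set. We ask how well any efficient method can solve this model, and we answer exactly for polyhedral problems with concave piecewise affine rewards and observed factors. The answer is governed by $\Phi$, a normalized version of the constant in their feasibility theorem. Fix $\phi>2$ and consider instances with $\Phi\le\phi$. A linear program estimates the optimal dissatisfaction within a factor $\phi$, and so does their affine recourse adaptation when it uses this constant. Decisions admit a better ratio. If the decision set has fixed dimension $D$, we find one in polynomial time within any factor above $(1+D\phi)/(D+1)$ of optimal. Unless P = NP, neither threshold can be lowered. In particular, the one-product newsvendor problem with a least squares baseline is NP-hard when the number of factors is part of the input. Its thresholds are $\phi$ for the optimal value and $(1+\phi)/2$ for the order quantity.

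*Key words*: Robust satisficing, estimator uncertainty, newsvendor problem, approximation algorithms, hardness of approximation

## 1. Introduction

Robust satisficing seeks a decision whose shortfall from a target grows as slowly as possible when the distribution moves away from the data (Long et al. 2023). Sim et al. (2021) embed a linear regression in this framework. In their model the coefficients are uncertain but not random, the residual distribution is ambiguous, and moment conditions link the two. They give an exact robust reformulation for rewards that are convex in the outcome. For two-stage rewards, which are concave, they propose a safe approximation by affine recourse adaptation. They note that this approximation is exact for a one-product newsvendor without estimation uncertainty, and that it need not be exact in their model. How much it loses, and whether another efficient method could lose less, does not seem to have been asked.

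Earlier work suggests that one product should be easy. Wasserstein models with piecewise affine losses have tractable reformulations (Mohajerin Esfahani and Kuhn 2018). Residual-based models center the Wasserstein ball at a single fitted regression (Kannan et al. 2020, Zhu et al. 2024). Zhang et al. (2026) prove that affine recourse adaptation is optimal in a single-product model that estimates first and robustifies afterwards. The closest hardness results we know use outcomes of growing dimension. They concern two-stage Wasserstein problems (Hanasusanto and Kuhn 2018) and Wasserstein regret, for which the univariate newsvendor remains polynomial (Fiechtner and Blanchet 2025). The journal version of the source paper (Sim et al. 2025) treats estimation uncertainty through a different, estimation-fortified model, which we do not study. We know of no approximation ratio or hardness result for the hybrid set.

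In this paper, we determine its approximability for polyhedral problems with concave piecewise affine rewards and observed factors. Freezing the regression slopes while keeping the moment conditions gives a linear program that is accurate within a factor $\Phi$. The same guarantee follows for the approximation of Sim et al. (2021), with $\Phi$ normalized as in (4). A minimizer of a tractable approximation need not be the best available decision, however. By hedging among candidate decisions, we come arbitrarily close to the ratio $(1+D\Phi)/(D+1)$ in any fixed decision dimension $D$.

We then prove that both ratios are optimal unless P = NP, for every fixed bound $\phi>2$ on $\Phi$. The hard instances are newsvendor problems with nonnegative demand, unrestricted coefficients and the ordinary least squares (OLS) baseline. Thus the approximation of Sim et al. (2021) has the best possible worst-case ratio for the optimal value, while a strictly better ratio is available for the decision. The lower bounds use constructed data with many factors, and they say nothing about typical data or a fixed number of factors.

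**Notation.** We write $[S]=\{1,\dots,S\}$ and $t^+=\max\{t,0\}$. Random variables carry a tilde and have finite means. The $i$th unit vector is $e_i$, the vector of ones is $\mathbf 1$, and $\|\cdot\|_*$ is the dual norm. All algorithms are deterministic. Proofs not given in the text are in Appendix B.

## 2. The satisficer's model

The satisficer has $S$ records of factors $\hat v_s\in\mathbb R^L$, $L\ge1$, and outcomes $\hat r_s\in\mathcal Z\subseteq\mathbb R^N$. She observes the current factors $y$, sets a target $\tau$, and chooses $x\in\mathcal X$ with reward $f(x,z)$. Define

$$
\bar v=\frac1S\sum_{s}\hat v_s,\qquad u_s=\hat v_s-\bar v,\qquad C=\sum_s u_su_s^\top ,
$$

and assume that $C$ is invertible.

A coefficient matrix $W=[w_0,B]$ has a free intercept $w_0$ and slopes $B\in\mathcal B\subseteq\mathbb R^{N\times L}$. Its empirical residuals are $\hat\epsilon(W,s)=\hat r_s-w_0-B\hat v_s$. We are given a feasible baseline estimator $\hat W=[\hat w_0,\hat B]$. This means that its residuals have mean zero and that every baseline scenario $\hat z_s=\hat r_s+\hat B(y-\hat v_s)$ lies in $\mathcal Z$.

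### Estimator uncertainty and residual ambiguity

Following Sim et al. (2021), let $\mathcal F(W)$ be the set of distributions of $(\tilde\epsilon,\tilde s)$ under which $\tilde s$ is uniform on $[S]$,

$$
\mathbb E[\tilde\epsilon]=0,\qquad \mathbb E[\tilde\epsilon\,\hat v_{\tilde s}^\top]=\frac1S\sum_s\hat\epsilon(\hat W,s)\hat v_s^\top ,
$$

and both $w_0+By+\tilde\epsilon$ and $w_0+By+\hat\epsilon(W,\tilde s)$ lie in $\mathcal Z$ almost surely. The *dissatisfaction* $\kappa(x)$ is the least $k\ge0$ such that

$$
\tau-\mathbb E_{\mathbb P}[f(x,w_0+By+\tilde\epsilon)]\le k\,\mathbb E_{\mathbb P}\|\tilde\epsilon-\hat\epsilon(W,\tilde s)\|\qquad\forall W,\ \forall\mathbb P\in\mathcal F(W). \tag{1}
$$

It is infinite if there is no such $k$. The robust satisficing problem is $k^*=\min_{x\in\mathcal X}\kappa(x)$, which is their Problem (12) with $\mathcal Y=\{y\}$.

**Assumption 1.** The reward is $f(x,z)=\min_{i\in[I]}\{a_i(x)^\top z+b_i(x)\}$, with explicitly listed affine maps $a_i,b_i$. The support is $\mathcal Z=\{z:Gz\le h\}$, and $\mathcal X$ is a polytope of dimension at most $D\ge1$, given by inequalities. The norm is $\ell_1$ or $\ell_\infty$, all data are rational, and $\tau\le\max_{x\in\mathcal X}\frac1S\sum_sf(x,\hat z_s)$.

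This assumption holds throughout. Each inequality in (1) defines a closed convex set of pairs $(x,k)$, so $\kappa$ is convex and attains its minimum.

### Separating outcomes from coefficients

For $\Delta\in\mathbb R^{N\times L}$, define

$$
z_s(\Delta)=\hat z_s+\Delta(y-\hat v_s),\qquad
\mathcal D=\{\Delta:\ \hat B+\Delta\in\mathcal B,\ z_s(\Delta)\in\mathcal Z\ \ \forall s\in[S]\}.
$$

Let $\mathcal Q$ be the set of distributions of $(\tilde z,\tilde s)$ on $\mathcal Z\times[S]$ under which $\tilde s$ is uniform and

$$
\mathbb E[(\tilde z-\hat z_{\tilde s})u_{\tilde s}^\top]=0. \tag{2}
$$

**Proposition 1.** *Condition (1) is equivalent to*

$$
\tau-\mathbb E_{\mathbb Q}[f(x,\tilde z)]\le k\,\mathbb E_{\mathbb Q}\|\tilde z-z_{\tilde s}(\Delta)\|\qquad\forall\mathbb Q\in\mathcal Q,\ \forall\Delta\in\mathcal D. \tag{3}
$$

*Proof.* Put $\tilde z=w_0+By+\tilde\epsilon$ and $\Delta=B-\hat B$. Then $w_0+By+\hat\epsilon(W,s)=z_s(\Delta)$, which gives the stated penalty and support conditions. The zero-mean condition only determines the free intercept. With zero means, $\hat v_s$ can be replaced by $u_s$ on both sides of the covariance condition. That condition then becomes (2), because $\sum_su_s=0$ and the differences $\tilde z-\tilde\epsilon$ and $\hat z_s-\hat\epsilon(\hat W,s)$ are constant. Each step is reversible. ∎

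## 3. Tractable approximations of the dissatisfaction

Our guarantees are stated in terms of

$$
\Phi=1+\max_{s\in[S]}\sum_{j\in[S]}\big|u_s^\top C^{-1}(y-\hat v_j)\big|. \tag{4}
$$

This is the constant in Theorem 2 of Sim et al. (2021), with the sum in their statement replaced by an average. We use this smaller constant everywhere, including in their approximation.

We always have $\Phi\ge2$. Indeed, any $a\ne0$ satisfies $a=\sum_sC^{-1}u_s\,a^\top(\hat v_s-y)$, so the positive number $\sum_j|a^\top(\hat v_j-y)|$ is at most $\Phi-1$ times itself.

### Frozen-slope model

Let $\kappa_0(x)$ be the least $k\ge0$ that satisfies (3) for $\Delta=0$ and all $\mathbb Q\in\mathcal Q$, and let $k_0^*=\min_{\mathcal X}\kappa_0$. This model differs from that of Long et al. (2023) by retaining condition (2), which makes it a lower bound on $\kappa$. The value $k_0^*$ is finite, because $f$ is Lipschitz in $z$ and the target is empirically attainable.

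**Proposition 2.** *For $k\ge0$, we have $\kappa_0(x)\le k$ if and only if there are $\Gamma\in\mathbb R^{N\times L}$ and $\theta\in\mathbb R^S$ with $\frac1S\sum_s\theta_s\ge\tau$ and*

$$
\theta_s\le f(x,z)+(\Gamma u_s)^\top(z-\hat z_s)+k\|z-\hat z_s\|\qquad\forall z\in\mathcal Z,\ s\in[S]. \tag{5}
$$

*Moreover, (5) holds if and only if, for all $s$ and $i$, there is $\lambda_{si}\ge0$ with*

$$
\theta_s\le a_i(x)^\top\hat z_s+b_i(x)-\lambda_{si}^\top(h-G\hat z_s),\qquad
\|a_i(x)+\Gamma u_s+G^\top\lambda_{si}\|_*\le k .
$$

Thus linear programs of polynomial size evaluate $\kappa_0$, minimize it, and optimize linear functions over its sublevel sets.

### Scenario-wise lifted affine recourse adaptation

Write $f$ as the largest recourse variable lying below all its affine pieces. Model (21) of Sim et al. (2021) then minimizes $k\ge0$ over $x\in\mathcal X$ and affine functions $w_s(z,\nu)$, subject to two requirements. The first is that $w_s(z,\nu)\le f(x,z)$ whenever $z\in\mathcal Z$ and $\nu\ge\|z-\hat z_s\|$. The second is that

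$$
\tau-\mathbb E[w_{\tilde s}(\tilde z,\tilde\nu_1)]\le k\,\mathbb E[\tilde\nu_2]
$$

whenever $(\tilde z,\tilde s)$ has a distribution in $\mathcal Q$, $\Delta\in\mathcal D$, and

$$
\tilde\nu_1\ge\|\tilde z-\hat z_{\tilde s}\|,\qquad \tilde\nu_2\ge\|\tilde z-z_{\tilde s}(\Delta)\|,\qquad \mathbb E[\tilde\nu_1]\le\Phi\,\mathbb E[\tilde\nu_2].
$$

Denote its optimal value by $k_{\rm LA}$.

**Theorem 1 (Approximation of the value).** *We have $\kappa_0\le\kappa\le\Phi\kappa_0$ on $\mathcal X$, and*

$$
k^*\le k_{\rm LA}\le\Phi k_0^*\le\Phi k^* .
$$

*Proof.* Since $0\in\mathcal D$, we have $\kappa_0\le\kappa$. For $\mathbb Q\in\mathcal Q$ and $\Delta\in\mathcal D$, put $\tilde\delta=\tilde z-z_{\tilde s}(\Delta)$. By (2), $\mathbb E[\tilde\delta u_{\tilde s}^\top]=\Delta C/S$. Hence

$$
\frac1S\sum_j\|\Delta(y-\hat v_j)\|\le\mathbb E\Big[\|\tilde\delta\|\sum_j|u_{\tilde s}^\top C^{-1}(y-\hat v_j)|\Big]\le(\Phi-1)\,\mathbb E\|\tilde\delta\| .
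$$

The triangle inequality gives $\mathbb E\|\tilde z-\hat z_{\tilde s}\|\le\Phi\,\mathbb E\|\tilde\delta\|$, which is the inequality of Sim et al. (2021) with the constant (4). It implies $\kappa\le\Phi\kappa_0$. It also allows $\tilde\nu_1$ and $\tilde\nu_2$ to equal their lower bounds, so $k^*\le k_{\rm LA}$.

Finally, take $x,\Gamma,\theta$ from Proposition 2 with $k=k_0^*$, and set

$$
w_s(z,\nu)=\theta_s-(\Gamma u_s)^\top(z-\hat z_s)-k_0^*\nu .
$$

The first requirement follows from (5). By (2), $\tau-\mathbb E[w_{\tilde s}(\tilde z,\tilde\nu_1)]\le k_0^*\mathbb E[\tilde\nu_1]\le\Phi k_0^*\mathbb E[\tilde\nu_2]$. Thus $k_{\rm LA}\le\Phi k_0^*$. ∎

## 4. Hedged robust satisficing decisions

By Theorem 1, a minimizer of either approximation has dissatisfaction at most $\Phi k^*$. Appendix A gives an example with $\Phi=2$ in which a minimizer of both loses this whole factor. We can do better, because $\kappa$ is convex even though we may be unable to evaluate it. Write

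$$
A=\frac{1+D\Phi}{D+1}.
$$

**Proposition 3 (Hedged point).** *Let $x_1,\dots,x_J\in\mathcal X$ and $r_1,\dots,r_J>0$. There is a point $x^\dagger\in\mathcal X$ such that, for every $j\in[J]$, some probability vector $\lambda^j\in\mathbb R^J$ satisfies*

$$
x^\dagger=\sum_l\lambda^j_lx_l,\qquad \lambda^j_jr_j+\Phi\sum_{l\ne j}\lambda^j_lr_l\le Ar_j. \tag{6}
$$

*If $r_j\le\kappa(x_j)\le\Phi r_j$ for all $j$, then $\kappa(x^\dagger)\le A\min_j\kappa(x_j)$.*

System (6) is linear in $x^\dagger,\lambda^1,\dots,\lambda^J$. For equal $r_j$, its solvability follows from the classical Minkowski–Radon bound on the asymmetry of a convex body. Our proof extends the usual derivation of that bound from Helly's theorem (see Danzer et al. 1963) to unequal $r_j$.

We apply the proposition with $r_j=\kappa_0(x_j)$ on a grid in a sublevel set of $\kappa_0$.

**Theorem 2 (Approximation of the decision).** *Fix $D$. For rational $\eta\in(0,1)$, one can compute $x^\dagger\in\mathcal X$ with*

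$$
\kappa(x^\dagger)\le\Big(\frac{1+D\Phi}{D+1}+\eta\Big)k^*
$$

*in time polynomial in the input size and $\Phi/\eta$.*

The algorithm only solves linear programs, but the grid size is exponential in $D$.

## 5. Limits of tractable approximation

Fix a rational price and cost $p>c>0$. A *newsvendor instance* with $N$ products has

$$
f(x,z)=\sum_{n\in[N]}\big(p\min\{x_n,z_n\}-cx_n\big),\qquad\mathcal Z=\mathbb R^N_+,\qquad\mathcal B=\mathbb R^{N\times L},
$$

together with the $\ell_1$ norm, a feasible OLS baseline and an empirically attainable target.

In the *one-product problem*, $N=1$ and $x\ge0$. Orders above $(p\max_s\hat z_s-\tau)/c$ have infinite dissatisfaction and can be discarded, so Assumption 1 holds with $D=1$. In the *allocation problem*, a given total quantity is divided among $N=D+1$ products. Here Assumption 1 holds with $2^{D+1}$ affine pieces.

**Theorem 3 (Hardness of approximation).** *Fix $\phi>2$, $\eta>0$ and $D\ge1$, and let $L$ and $S$ be part of the input. Unless P = NP, no polynomial-time algorithm performs any of the following tasks on all newsvendor instances with $\Phi\le\phi$.*

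1. *In the one-product problem, compute a number in $[k^*,(\phi-\eta)k^*]$.*
2. *In the one-product problem, find $x$ with $\kappa(x)\le\big(\frac{1+\phi}{2}-\eta\big)k^*$.*
3. *In the allocation problem, find $x$ with $\kappa(x)\le\big(\frac{1+D\phi}{D+1}-\eta\big)k^*$.*

Together, Theorems 1–3 settle the question.

**Corollary 1 (Approximation thresholds).** *Suppose that P ≠ NP and fix $\phi>2$. On instances satisfying Assumption 1 and $\Phi\le\phi$, the infimum of the ratios achievable in polynomial time is $\phi$ for the optimal value. For decisions, it is $(1+D\phi)/(D+1)$ when $D$ is fixed, and $\phi$ when $D$ is unrestricted.*

The last assertion follows by taking $D$ large in Theorem 3. Taking $\phi$ large shows that, without a bound on $\Phi$, even the one-product problem has no constant-factor approximation unless P = NP. The difficulty comes entirely from the uncertain slopes: if $\mathcal B=\{\hat B\}$, then $\kappa=\kappa_0$ and Proposition 2 solves the problem exactly.

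### Encoding satisfiability in regression data

The proof of Theorem 3 has two ingredients. The first is a consequence of the standard linear relaxation and rounding of Label Cover.

**Lemma 1.** *Fix an integer $q\ge2$. From a Boolean formula, one can compute in polynomial time a positive integer $K$ and a rational polytope $\mathcal P$ in a unit cube. The integer $K$ is polynomially bounded, $0\in\mathcal P$, and $\|\alpha\|_1\le K$ on $\mathcal P$. Moreover:*

1. *If the formula is satisfiable, $\mathcal P$ contains a 0–1 vector with $K$ ones.*
2. *Otherwise, $\sum_i(\alpha_i-q^{-2})^+\le K/q^2$ for every $\alpha\in\mathcal P$.*

We call $K$ the *size* of $\mathcal P$. Taking a Cartesian power multiplies the size and preserves these properties.

The second ingredient realizes arbitrary polytopes in the nonnegative orthant that contain the origin as the admissible slope changes of a newsvendor. Records with demand near zero impose the inequalities of the polytope through the support condition. A few records with extreme factors then make slope changes almost as cheap as $\Phi$ permits. Rescaling the reward and target rescales $\kappa$, so we take $p=1$ from now on.

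**Lemma 2.** *Fix $N$, $c$, $\phi>2$ and $\eta>0$. Let $\mathcal D_1,\dots,\mathcal D_N\subseteq[0,M]^L$ be rational polytopes that contain $0$ and are given by inequalities. Let $\pi\ge0$ and $\gamma\ge1$ be integers, and define*

$$
\ell(t,\Delta)=\pi t+\sum_{i\in[L]}(\Delta_i-t)^+ .
$$

*In time polynomial in the input size, $M$ and $\pi$, one can construct newsvendor data, a target and an integer $d$ with the following properties, where $t(x_n)=\min\{1,(d-x_n)^+\}$.*

1. *The OLS baseline is feasible and $\Phi\le\phi$. For $t\in[0,1]^N$ with $\pi\sum_nt_n\le\gamma$, the decision $d\mathbf 1-t$ attains the target empirically.*
2. *If $t\in[0,1]^N$ and $\sum_n\max_{\Delta\in\mathcal D_n}\ell(t_n,\Delta)\le\gamma-1$, then $\kappa(d\mathbf 1-t)\le1$.*
3. *Let $x\ge0$ and $\beta\in[0,1]$. Suppose that some $n$ and some $\Delta\in\mathcal D_n$ with $\|\Delta\|_1\ge1$ satisfy $\ell(t(x_n),\Delta)-\gamma\ge\beta\|\Delta\|_1$. Then $\kappa(x)\ge1+(\phi-1)\beta-\eta/2$.*

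One formula suffices to prove hardness of the value. Hardness of decisions needs more, since we cannot evaluate the decision that an algorithm returns. We therefore encode $D+1$ formulas at once, so that the location of a good decision rules out one of their possible satisfiability patterns.

## References

Agrawal M, Arvind V (1996) Quasi-linear truth-table reductions to p-selective sets. *Theoretical Computer Science* 158:361–370.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3):501–555.

Beigel R, Kummer M, Stephan F (1995) Approximable sets. *Information and Computation* 120(2):304–314.

Danzer L, Grünbaum B, Klee V (1963) Helly's theorem and its relatives. *Proceedings of Symposia in Pure Mathematics* 7:101–180.

Feige U (1998) A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4):634–652.

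Fiechtner LB, Blanchet J (2025) Wasserstein distributionally robust regret optimization. arXiv:2504.10796.

Hanasusanto GA, Kuhn D (2018) Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research* 66(3):849–869.

Kannan R, Bayraksan G, Luedtke JR (2020) Residuals-based distributionally robust optimization with covariate information. arXiv:2012.01088.

Long DZ, Sim M, Zhou M (2023) Robust satisficing. *Operations Research* 71(1):61–82.

Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming* 171:115–166.

Ogihara M (1995) Polynomial-time membership comparable sets. *SIAM Journal on Computing* 24(5):1068–1081.

Raz R (1998) A parallel repetition theorem. *SIAM Journal on Computing* 27(3):763–803.

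Sim M, Tang Q, Zhou M, Zhu T (2021) The analytics of robust satisficing. Manuscript.

Sim M, Tang Q, Zhou M, Zhu T (2025) The analytics of robust satisficing: Predict, optimize, satisfice, then fortify. *Operations Research*, doi:10.1287/opre.2023.0199.

Zhang H, Yu Y, Tang Q, Shi Y, Chen L (2026) Data-driven robust inventory planning and advertising under product return. arXiv:2611.16778.

Zhu Q, Yu X, Bayraksan G (2024) Residuals-based contextual distributionally robust optimization with decision-dependent uncertainty: Theoretical guarantees and decomposition algorithm. arXiv:2406.20004.

## A. An illustration with two records

Take $N=L=1$, $\mathcal Z=\mathbb R$, $\mathcal X=[0,1]$, $f(x,z)=-|x-z|$ and $y=0$. The records $(\hat v_s,\hat r_s)$ are $(0,0)$ and $(1,1)$. Let $\mathcal B=[0,2]$, $\hat B=0$, $\hat w_0=1/2$ and $\tau=-1/2$. Then $\Phi=2$, and every $x\in[0,1]$ has empirical reward $\tau$.

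Both approximations are indifferent among all decisions. Lipschitz continuity gives $\kappa_0\le1$, and translating both outcomes far away gives equality. In the lifted model, $w_s(z,\nu)=f(x,\hat z_s)-\nu$ attains $k=2$ for every $x$. Conversely, letting $z\to\pm\infty$ shows that the coefficient of $\nu$ in any feasible $w_s$ is at most $-1$. Letting $\nu_1=2\nu_2\to\infty$ then forces $k\ge2$.

The exact model is not indifferent. The shifted scenarios are $0$ and $1-\Delta$, with $\Delta\in[0,2]$. At $x=0$ they always attain the target, so $k^*=\kappa(0)=1$. At $x=1$, taking $\tilde z=\hat z_{\tilde s}-2$ and $\Delta=2$ gives shortfall $2$ and penalty $1$, so $\kappa(1)=2$. Hence $x=1$ is optimal for both approximations and loses the full factor $\Phi$. The hedged point of $0$ and $1$ is $1/2$, and its dissatisfaction is at most $3/2$.

## B. Proof of results

### Proof of Proposition 2

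Taking expectations in (5) and using (2) proves sufficiency.

For necessity, suppose that $\kappa_0(x)\le k$. We use the perspective formulation of Mohajerin Esfahani and Kuhn (2018), with condition (2) added:

$$
\begin{aligned}
\min\ \ &\frac1S\sum_{s,i}\big(a_i(x)^\top\zeta_{si}+b_i(x)\rho_{si}+k\|\zeta_{si}-\rho_{si}\hat z_s\|\big)\\
\text{s.t.}\ \ &\rho_{si}\ge0,\quad G\zeta_{si}\le\rho_{si}h\quad\forall s,i,\qquad \sum_i\rho_{si}=1\quad\forall s,\\
&\frac1S\sum_s\Big(\sum_i\zeta_{si}-\hat z_s\Big)u_s^\top=0 .
\end{aligned}
$$

A feasible point with all $\rho_{si}>0$ defines a distribution in $\mathcal Q$, with mass $\rho_{si}/S$ at $(\zeta_{si}/\rho_{si},s)$. Its objective is at least $\mathbb E[f(x,\tilde z)+k\|\tilde z-\hat z_{\tilde s}\|]\ge\tau$. One such point is $\rho_{si}=1/I$, $\zeta_{si}=\hat z_s/I$. Convex combinations with it show that such points are dense in the feasible set. The optimal value is therefore at least $\tau$.

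The norm is polyhedral, so linear programming duality gives a multiplier $\Gamma$ for the last equation such that the Lagrangian is at least $\tau$ on the remaining constraints. Given any $z_1,\dots,z_S\in\mathcal Z$, set $(\rho_{si},\zeta_{si})=(1,z_s)$ for one piece attaining $f(x,z_s)$, and $(0,0)$ for the others. This gives

$$
\frac1S\sum_s\Big(f(x,z_s)+(\Gamma u_s)^\top(z_s-\hat z_s)+k\|z_s-\hat z_s\|\Big)\ge\tau .
$$

Let $\theta_s$ be the infimum of the $s$th summand over $z_s\in\mathcal Z$. These numbers are finite, have average at least $\tau$, and satisfy (5).

The last assertion follows by applying to each affine piece the duality identity

$$
\inf_{Gz\le h}\big\{a^\top(z-\hat z_s)+k\|z-\hat z_s\|\big\}
=\max\big\{-\lambda^\top(h-G\hat z_s):\ \lambda\ge0,\ \|a+G^\top\lambda\|_*\le k\big\}. \qquad∎
$$

### Proof of Proposition 3

Let $\mathcal H_j$ be the set of points that have a representation (6) for the index $j$. It is a convex subset of $\mathcal X$. By Helly's theorem, it suffices to show that these sets intersect over every nonempty index set $\mathcal J$ with $|\mathcal J|\le D+1$.

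By continuity, we can choose $T>0$ so that the numbers

$$
\lambda_j=\frac{(\Phi T/r_j-A)^+}{\Phi-1},\qquad j\in\mathcal J,
$$

sum to one. Set the other weights to zero. For $j\in\mathcal J$,

$$
\Phi T\le r_j\big(A+(\Phi-1)\lambda_j\big), \tag{7}
$$

with equality if $\lambda_j>0$. The function $\lambda\mapsto\Phi\lambda/(A+(\Phi-1)\lambda)$ is concave and vanishes at zero. Pad the weights with zeros to length $D+1$. Jensen's inequality then gives

$$
\sum_j\lambda_jr_j=T\sum_{j\in\mathcal J}\frac{\Phi\lambda_j}{A+(\Phi-1)\lambda_j}\le\frac{T\Phi}{A+(\Phi-1)/(D+1)}=T .
$$

By (7), every $j\in\mathcal J$ therefore satisfies

$$
\lambda_jr_j+\Phi\sum_{l\ne j}\lambda_lr_l\le\Phi T-(\Phi-1)\lambda_jr_j\le Ar_j .
$$

So $\sum_l\lambda_lx_l$ lies in $\mathcal H_j$ for all $j\in\mathcal J$, as required.

For the second assertion, convexity and (6) give

$$
\kappa(x^\dagger)\le\lambda_j^j\kappa(x_j)+\Phi\sum_{l\ne j}\lambda_l^jr_l\le\lambda_j^j\kappa(x_j)+(A-\lambda_j^j)r_j\le A\kappa(x_j)
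$$

for every $j$, since $A\ge1\ge\lambda_j^j$. ∎

### Proof of Theorem 2

Compute $k_0^*$. If it is zero, a minimizer of $\kappa_0$ is optimal by Theorem 1. Otherwise let

$$
\mathcal X_0=\{x\in\mathcal X:\kappa_0(x)\le\Phi k_0^*\}.
$$

By Theorem 1, $\mathcal X_0$ contains a minimizer $x^*$ of $\kappa$, and $\kappa\le\Phi^2k^*$ on $\mathcal X_0$.

We first choose coordinates. Pick $\omega_0\in\mathcal X_0$. Given $\omega_0,\dots,\omega_{j-1}$, take a basis of the linear functionals that vanish on $\omega_l-\omega_0$ for all $l<j$. If one of them, say $\chi_j$, is not constant on $\mathcal X_0$, let $\omega_j$ maximize $|\chi_j(x-\omega_0)|$ over $\mathcal X_0$. Otherwise stop. The procedure uses only linear programs and stops after $D'\le D$ steps.

Every $x\in\mathcal X_0$ then has the form $\omega_0+\sum_{j\le D'}\alpha_j(\omega_j-\omega_0)$. Applying $\chi_j$ gives $|\alpha_j|\le1+\sum_{l>j}|\alpha_l|$, so $|\alpha_j|\le2^D$. In these coordinates, $\mathcal X_0$ contains the cube $[0,1/D]^{D'}$.

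Put $\beta=\eta/\Phi^3$. Let $x_1,\dots,x_J$ be the points of $\mathcal X_0$ whose coordinates are multiples of $\beta/D$. They can be found by testing at most $(1+2^{D+1}D/\beta)^D$ candidates. The set $(1-\beta)x^*+\beta\mathcal X_0\subseteq\mathcal X_0$ contains an axis-parallel cube of side $\beta/D$, and hence some $x_j$. By convexity, $\kappa(x_j)\le(1+\beta\Phi^2)k^*$.

Compute $r_j=\kappa_0(x_j)>0$ for all $j$, and solve (6). By Theorem 1, Proposition 3 and $A\le\Phi$,

$$
\kappa(x^\dagger)\le A(1+\beta\Phi^2)k^*\le(A+\eta)k^* . \qquad∎
$$

### Proof of Lemma 1

A Label Cover instance consists of a bipartite graph $(U,V,E)$, label sets $\Sigma_U,\Sigma_V$, and a map $\sigma_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $e=(u,v)$ if $\sigma_e$ sends the label of $u$ to the label of $v$.

We use the following theorem (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form). For every fixed $\delta>0$, a formula can be mapped in polynomial time to an instance with label sets of constant size, in which all vertices of $U$ have equal degree. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.

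Take $\delta=q^{-4}$ and $K=|U|$. Let $\mathcal P$ consist of the vectors $(\alpha_{ua})\ge0$ such that $\sum_a\alpha_{ua}\le1$ for each $u\in U$ and, for each $v\in V$ and $b\in\Sigma_V$, the sum

$$
m_{vb}=\sum_{a:\,\sigma_e(a)=b}\alpha_{ua}
$$

is the same for all edges $e=(u,v)$ at $v$. A labeling that satisfies every edge gives the required 0–1 vector.

Now let the formula be unsatisfiable and let $\alpha\in\mathcal P$. Let $U'$ be the set of vertices $u$ that have a label $a$ with $\alpha_{ua}>q^{-2}$, and give each of them such a label. Since $\sum_bm_{vb}\le1$, we can label $v$ at random so that $b$ has probability at least $m_{vb}$. Every edge at $U'$ is then satisfied with probability at least $q^{-2}$. Hence $q^{-2}|U'|/K\le q^{-4}$. Each vertex of $U'$ contributes at most one to $\sum(\alpha_{ua}-q^{-2})^+$, and the others contribute nothing. The sum is therefore at most $K/q^2$. ∎

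### Proof of Lemma 2

Fix a rational $\psi\ge1$ with $\phi-1-\eta/4\le\psi<\phi-1$. Pool the rows of the inequalities that define the polytopes, and scale them to obtain $g_1,\dots,g_m$ with $\sum_l\|g_l\|_1\le1/8$. Put $h_{ln}=\max_{\Delta\in\mathcal D_n}g_l^\top\Delta\in[0,M]$. Then

$$
\mathcal D_n=\{\Delta:g_l^\top\Delta\le h_{ln}\ \ \forall l\in[m]\}.
$$

Let $R$ be a large multiple of the denominator of $c$, and put $S=d=R^2$ and $y=0$. In this proof, $O(\cdot)$ hides factors that are polynomial in $L,m,M,\pi$ and independent of $R$. A polynomially large $R$ will therefore meet every requirement below. There are four types of records.

| Type | Number | Factors | Demand for product $n$ |
|---|---|---|---|
| Carrier | $R$ for each $i\in[L]$ | $e_i$ | $d$ |
| Guard | one for each $l\in[m]$ | $g_l$ | $h_{ln}$ |
| Lever | two for each $i\in[L]$ | $\psi e_i$ and $-\psi e_i$ | in $[d/4,d/2]$, chosen below |
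| Filler | all remaining | $0$ | $d-1$ or $d$ |

Only $O(R)$ records are not fillers. We can therefore choose the filler demands so that, for each product, exactly $(1-c)S-\pi R$ records have demand at most $d-1$. All other records have demand $d$.

*The constant $\Phi$.* We have $\|\bar v\|_1=O(1/R)$ and, in the $\ell_1$ operator norm,

$$
C=(R+2\psi^2)\,\mathrm{Id}+\sum_lg_lg_l^\top-S\bar v\bar v^\top=R\,\mathrm{Id}+O(1).
$$

Thus $C$ is invertible and $\|C^{-1}u_s\|_1\le(\psi+O(1/R))/R$ for all $s$. Every vector $w$ satisfies $\sum_j|w^\top\hat v_j|\le(R+2\psi+1)\|w\|_1$. It follows that $\Phi\le1+\psi+O(1/R)\le\phi$.

*The levers.* For every $w\in\mathbb R^L$, there are weights $\mu_s\ge0$, supported on the levers, with

$$
\sum_s\mu_su_s=w,\qquad \sum_s\mu_s=T(w):=\frac{\|w\|_1}{\psi-\|\bar v\|_1}. \tag{8}
$$

Indeed, $\|w+T(w)\bar v\|_1\le\psi T(w)$. So $w+T(w)\bar v$ is a nonnegative combination of the vectors $\pm\psi e_i$ with total weight at most $T(w)$. Adding equal weights to an opposite pair makes the total exactly $T(w)$, and (8) follows.

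*The baseline.* Fix a product $n$, and provisionally give every lever the demand $d/2$. Call the resulting demands $r_s^0$. Since $\sum_su_s=0$ and opposite levers cancel,

$$
w:=\sum_sr_s^0u_s=\sum_l(h_{ln}-d)g_l-\bar v\sum_s(r_s^0-d).
$$

The last sum has absolute value at most $S+(m+2L)d=O(d)$. Hence $\|w\|_1\le d/8+O(d/R)$ and $T(w)\le d/4$. Subtract the weights given by (8) from the lever demands. The final lever demands lie in $[d/4,d/2]$, and $\sum_s\hat r_{sn}u_s=0$. The OLS slopes are thus zero, so $\hat z_s=\hat r_s\ge0$ and the baseline is feasible.

If the slope vector of product $n$ changes by $\Delta$, its scenarios become $\hat r_{sn}-\Delta^\top\hat v_s$. The guards stay nonnegative exactly when $\Delta\in\mathcal D_n$. In that case all other scenarios do too, because $\psi M\le d/4$. Hence $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_N$.

*The target.* The profit from one product is $f_1(x,z)=(1-c)x-(x-z)^+$. The concave function $F_n(x)=\sum_sf_1(x,\hat r_{sn})$ has slope $\pi R$ on $[d-1,d]$ and slope $-cS$ beyond $d$. It is therefore maximized at $d$, and $F_n(d-t)=F_n(d)-\pi Rt$ for $t\in[0,1]$. Define $\tau$ by

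$$
S\tau=\sum_nF_n(d)-\gamma R .
$$

This completes part 1.

*Part 2.* Let $t\in[0,1]$ and $\Delta\in\mathcal D_n$. At the order $d-t$, the slope change reduces the profit of a carrier with factors $e_i$ by $(\Delta_i-t)^+$. The fillers do not move, and the guards and levers move by $O(1)$ in total. Therefore

$$
F_n(d)-\sum_sf_1(d-t,\hat r_{sn}-\Delta^\top\hat v_s)=R\,\ell(t,\Delta)+O(1). \tag{9}
$$

Under the hypothesis of part 2, put $x=d\mathbf 1-t$ and sum (9) over the products. For every matrix $\Delta\in\mathcal D$, we obtain

$$
S\tau-\sum_sf(x,z_s(\Delta))\le-R+O(1)\le0 .
$$

Since $f$ is 1-Lipschitz in $z$ for the $\ell_1$ norm, (3) holds with $k=1$.

*Part 3.* Take the weights in (8) for $w=-C\Delta$. Their total is

$$
T=R\|\Delta\|_1/\psi+O(1). \tag{10}
$$

In scenario $s$, give product $n$ the outcome $\zeta_s=\hat r_{sn}-\Delta^\top\hat v_s-\mu_s$. Leave the outcomes and slopes of the other products at the baseline. Because $T=O(R)$ and $d=R^2$, each shifted lever lies in $[0,d-1]$ both before and after $\mu_s$ is subtracted. Moreover,

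$$
\sum_s(\zeta_s-\hat r_{sn})u_s=-C\Delta+C\Delta=0 .
$$

We have thus defined a distribution in $\mathcal Q$. Together with the slope change $\Delta$, it has penalty $T/S$ in (3).

All $\zeta_s$ are at most $d$, and only $O(R)<(1-c)S$ of them are below $d-1$. So $H(x_n)=\sum_sf_1(x_n,\zeta_s)$ is nondecreasing on $[0,d-1]$ and nonincreasing on $[d,\infty)$. With $t=t(x_n)$, it follows that $H(x_n)\le H(d-t)$.

At the order $d-t$, subtracting $\mu_s$ from a lever reduces its profit by exactly $\mu_s$. Every other product $n'$ earns at most $F_{n'}(d)$ in total. By (9) and (10), $S$ times the shortfall is at least

$$
R\big(\ell(t,\Delta)-\gamma\big)+T-O(1)\ge R\beta\|\Delta\|_1+T-O(1)\ge(1+\psi\beta)T-O(1).
$$

Since $T\ge R/\psi-O(1)$, we conclude that

$$
\kappa(x)\ge1+\psi\beta-O(1/R)\ge1+(\phi-1)\beta-\eta/2 . \qquad∎
$$

### Proof of Theorem 3

For parts 2 and 3 we use the membership comparability theorem of Ogihara (1995), Beigel et al. (1995) and Agrawal and Arvind (1996). Suppose that, for some fixed $j$, a polynomial-time algorithm takes any $j$ formulas and outputs a vector in $\{0,1\}^j$ that differs from their satisfiability vector. Then P = NP.

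Take $D=1$ in parts 1 and 2. Fix an integer $q\ge4D+8$ with $(\phi-1)(2D+4)/q<\eta/2$. In every construction below, part 1 of Lemma 2 shows that the target is empirically attainable, whatever the formulas are.

*Part 1.* Let $\mathcal P$ be the polytope of a formula, with size $K$. Apply Lemma 2 with $N=1$, $\mathcal D_1=q^2\mathcal P$, $\pi=0$ and $\gamma=K+1$.

If the formula is unsatisfiable, then $\ell(1,q^2\alpha)=q^2\sum_i(\alpha_i-q^{-2})^+\le K$ on $\mathcal P$. Hence $k^*\le1$.

If it is satisfiable, let $\Delta$ be $q^2$ times the 0–1 vector of Lemma 1. For all $t\in[0,1]$,

$$
\ell(t,\Delta)-\gamma\ge(q^2-3)K=(1-3/q^2)\|\Delta\|_1 .
$$

Hence $k^*\ge1+(\phi-1)(1-3/q^2)-\eta/2>\phi-\eta$. Comparing the computed number with $\phi-\eta$ would decide satisfiability.

*Part 2.* Given two formulas, take Cartesian powers so that their polytopes $\mathcal P_1$ and $\mathcal P_2$ have sizes $q^3K$ and $K$. Apply Lemma 2 with

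$$
N=1,\qquad\mathcal D_1=\mathcal P_1\times q^2\mathcal P_2,\qquad\pi=q^2K,\qquad\gamma=(q^2+q+2)K .
$$

If the second formula is unsatisfiable, then $\ell(1,\Delta)\le q^2K+K$ on $\mathcal D_1$. If the first is unsatisfiable, then $\ell(q^{-2},\Delta)\le K+qK+q^2K$ on $\mathcal D_1$. Both bounds are at most $\gamma-1$. Thus $k^*\le1$ unless both formulas are satisfiable.

If the first formula is satisfiable, its 0–1 vector $\alpha$ gives $\Delta=(\alpha,0)$ with

$$
\ell(t,\Delta)-\gamma\ge(1-t)q^3K-4q^2K=(1-t-4/q)\|\Delta\|_1 .
$$

If the second is satisfiable, its 0–1 vector $\alpha$ gives $\Delta=(0,q^2\alpha)$ with

$$
\ell(t,\Delta)-\gamma=(q^2t-t-q-2)K\ge(t-4/q)\|\Delta\|_1 .
$$

Now apply part 3 of Lemma 2 with $\beta=1/2-4/q$. It gives $\kappa(x)>(1+\phi)/2-\eta$ if the first formula is satisfiable and $t(x)\le1/2$. It gives the same bound if the second is satisfiable and $t(x)>1/2$.

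Let $x$ be the order returned by the supposed algorithm. If $t(x)\le1/2$, the satisfiability vector cannot be $(1,0)$. Otherwise it cannot be $(0,1)$. Hence P = NP.

*Part 3.* Given $N=D+1$ formulas, take Cartesian powers so that their polytopes have a common size $K$ divisible by $q^2$. Place the polytopes on disjoint blocks of coordinates, and let $\mathcal D_n$ be the $n$th one padded with zeros. Apply Lemma 2 with $\pi=0$ and $\gamma=2DK/q^2+1$, and let

$$
\mathcal X=\Big\{x\ge0:\ \sum_nx_n=Nd-1\Big\}.
$$

Suppose that only formula $n$ is satisfiable. Take $t_n=1-D/q^2$ and $t_{n'}=q^{-2}$ for $n'\ne n$, so that $d\mathbf 1-t\in\mathcal X$. Since $(\alpha_i-t_n)^+\le(1-t_n)\alpha_i$ for $\alpha_i\in[0,1]$, we have $\ell(t_n,\cdot)\le DK/q^2$ on $\mathcal D_n$. By Lemma 1, each of the other $D$ products contributes at most $K/q^2$. The total is at most $\gamma-1$, so $k^*\le1$.

Let $x$ be the allocation returned by the supposed algorithm, and let $n$ index a largest coordinate. Then $x_n\ge d-1/N$, so $t(x_n)\le1/N$. If formula $n$ is satisfiable, its 0–1 vector $\Delta$ satisfies

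$$
\ell(t(x_n),\Delta)-\gamma\ge\Big(\frac D{D+1}-\frac{2D+1}{q^2}\Big)\|\Delta\|_1 .
$$

Part 3 of Lemma 2 then gives

$$
\kappa(x)>1+\frac{(\phi-1)D}{D+1}-\eta=\frac{1+D\phi}{D+1}-\eta .
$$

The algorithm's guarantee therefore rules out the satisfiability vector $e_n$. Hence P = NP. ∎
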